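# A Preconditioned Relaxation Two-Step Newton-Based Matrix Splitting Method for All Globally Uniquely Solvable Absolute Value Equations on One Circular Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation two-step Newton-based matrix splitting (RTNMS) method for the equation $Ax-B|x|=b$ associated with circular cones is known to converge under two norm conditions, which force $\|A^{-1}B\|<1$. For arbitrary products of circular cones and arbitrary splittings, one condition is removed and the other is replaced by the exact worst-case Lipschitz constant of the iteration in any norm. For a single circular cone, no hypothesis is needed beyond unique solvability for every $b$. After a change of variables independent of $b$, the RTNMS method with an explicit splitting and sufficiently large relaxation parameters converges from every initial vector. Its parameters can be chosen to give linear convergence uniformly in $b$ if and only if the solution is a Lipschitz function of $b$. Examples with arbitrarily large $\|A^{-1}B\|$ are given.

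**AMS subject classifications:** 65F10, 65H10, 90C33

**Key words:** Generalized absolute value equations, circular cone, matrix splitting, globally unique solvability, convergence analysis.

## 1. Introduction

For $\theta\in(0,\pi/2)$, the circular cone with half-aperture $\theta$ is
$$\mathscr L_\theta^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}:\ \|x_2\|\le x_1\tan\theta\}.$$
Its dual is $\mathscr L^n_{\pi/2-\theta}$, and $\mathscr K=\mathscr L^n_{\pi/4}$ is the second-order cone. Let $\mathscr L_\theta=\mathscr L_\theta^{n_1}\times\cdots\times\mathscr L_\theta^{n_r}\subset\mathbb R^n$. Write $x_+$ for the projection of $x$ onto $\mathscr L_\theta$, write $x_-$ for the projection of $-x$ onto the dual cone $\mathscr L_\theta^*$, and put $|x|=x_++x_-$. We study the generalized absolute value equation associated with circular cones (CCGAVE)
$$F(x):=Ax-B|x|=b,\qquad A,B\in\mathbb R^{n\times n}.\tag{1.1}$$
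It was introduced in [9] and reformulates linear complementarity problems over $\mathscr L_\theta$. We call (1.1) *globally uniquely solvable* (GUS) if $F$ is bijective, and *Lipschitz GUS* if $F^{-1}$ is also Lipschitz continuous.

Many splitting methods are available for the componentwise absolute value. They include the Picard iteration [12], Newton-based splittings and their relaxations [14, 18, 19], the general frameworks [7, 8], and a recent maximum-based scheme [13]. Their global analyses use norm or entrywise bounds on the error. For circular cones, Yu, Gao, Chen and Han [16] proposed the RTNMS method, whose two half-steps solve linear systems with matrices $W_1$ and $W_2$. Their main result [16, Theorem 4.1] states that (1.1) is GUS and the method converges globally if $W_1$, $W_2$ and $W_1+W_2-A$ are nonsingular and
$$\delta:=\prod_{i=1}^2\big(\|I-W_i^{-1}A\|+\|W_i^{-1}B\|\big)<1,\qquad \|(W_1+W_2-A)^{-1}B\|<1.\tag{1.2}$$

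Whatever splittings are used, (1.2) implies $\|A^{-1}B\|<1$, see Remark 4.1. The GUS class is much larger. For linear complementarity problems on one second-order cone it was characterized by Yang and Yuan [15]. Zhang and Yang [17] solve all problems of that class by a bisection–Newton method, whose linear systems change from step to step. The stationary splitting methods for such cones that we know of, e.g. [5, 6, 16], are analyzed under additional symmetry, definiteness or norm assumptions.

We improve the theorem of [16] in two ways.

1. For every $r$ and all splittings, Theorem 4.1 drops the second condition in (1.2) and replaces $\delta$ by the exact worst-case Lipschitz constant of the iteration in an arbitrary norm.
2. For $r=1$, Theorem 4.2 replaces (1.2) by the GUS property itself, which is part of the conclusion in [16] and is therefore necessary. Here the RTNMS method is applied to an equivalent equation, with a specified splitting and with relaxation parameters above an explicit threshold.

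The second statement is our main result. To our knowledge, no stationary splitting method was previously known to converge on this whole class. For $r>1$ we extend it only to weakly coupled Lipschitz GUS blocks.

Section 2 derives a normal form and the inequality on which the analysis rests. Section 3 describes the methods, and Section 4 proves their convergence. Examples and conclusions follow in Sections 5 and 6.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $X\succeq Y$ means that $X-Y$ is positive semidefinite. The matrix $[X,\ g]$ is $X$ with the column $g$ appended. We put $e_1=(1,0,\dots,0)^\intercal$ and $J=\operatorname{diag}(1,-I)$. Boundary, interior and convex hull are denoted by $\operatorname{bd}$, $\operatorname{int}$ and $\operatorname{conv}$. The letter $C$ stands for positive constants that may change from line to line.

## 2. Preliminaries

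We use Moreau's decomposition in the following form. One has $x=x_+-x_-$ and $\langle x_+,x_-\rangle=0$. Conversely, if $x=a-a'$ with $a\in\mathscr L_\theta$, $a'\in\mathscr L_\theta^*$ and $\langle a,a'\rangle=0$, then $a=x_+$ and $a'=x_-$. In particular,
$$F(x)=(A-B)x_+-(A+B)x_-.$$

For a unit vector $u\in\mathbb R^{m-1}$, let $w_u=(\cos\theta,\,u\sin\theta)$ and $v_u=(\sin\theta,\,-u\cos\theta)$, and set
$$\mathscr R^m=\{I,-I\}\cup\{2w_uw_u^\intercal-I,\ \ I-2v_uv_u^\intercal:\ \|u\|=1\}.$$
Let $\mathscr R$ consist of all $\operatorname{diag}(V^1,\dots,V^r)$ with $V^j\in\mathscr R^{n_j}$. This is a compact set of orthogonal matrices. The next lemma combines the derivative of $|\cdot|$, cf. [9], with a standard mean value argument [3].

**Lemma 2.1.** *Every matrix in $\mathscr R$ is a limit of Jacobians of $|\cdot|$. For all $x,x'$ there is $V\in\operatorname{conv}\mathscr R$ with $|x|-|x'|=V(x-x')$. In particular, $|\cdot|$ is nonexpansive.*

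*Proof.* It suffices to consider one cone. The Jacobian is $I$ on $\operatorname{int}\mathscr L_\theta$ and $-I$ on $-\operatorname{int}\mathscr L^*_\theta$. Outside $\mathscr L_\theta\cup(-\mathscr L_\theta^*)$ we have $x_+=\langle w_u,x\rangle w_u$ with $u=x_2/\|x_2\|$. The Jacobian of $x_+$ there is
$$w_uw_u^\intercal+t\,(I-w_uw_u^\intercal-v_uv_u^\intercal),\qquad t=\langle w_u,x\rangle\sin\theta/\|x_2\|,$$
and for fixed $u$ the number $t$ ranges over $(0,1)$. Hence $|x|=2x_+-x$ has the Jacobian
$$(1-t)(2w_uw_u^\intercal-I)+t(I-2v_uv_u^\intercal).$$
This proves the first claim. The points not considered form a null set, so integration along segments gives the second claim for almost all pairs $(x,x')$. Continuity and the compactness of $\operatorname{conv}\mathscr R$ give it for all pairs. ∎

**Lemma 2.2.** *If $F$ is injective, then it is a homeomorphism of $\mathbb R^n$ onto $\mathbb R^n$.*

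*Proof.* The map $F$ is continuous, positively homogeneous and nonzero on the unit sphere. Thus $\|x\|\le C\|F(x)\|$, and the range is closed. By invariance of domain, $F$ is an open map. Its range is therefore $\mathbb R^n$ and its inverse is continuous. ∎

In the rest of this section $r=1$ and $n\ge2$. For the variable $y$, the symbols $y_\pm$ and $|y|$ always refer to $\mathscr K$.

Let $\tau>0$ and let $\Gamma$ be a nonsingular matrix with $\Gamma\mathscr K=\mathscr L_\theta$, so that $\Gamma^{-\intercal}\mathscr K=\mathscr L^*_\theta$. By Moreau's decomposition,
$$\Psi(y)=\Gamma y_+-\tau\Gamma^{-\intercal}y_-\tag{2.1}$$
is a bi-Lipschitz bijection with inverse $x\mapsto\Gamma^{-1}x_+-\tau^{-1}\Gamma^\intercal x_-$. The substitution $x=\Psi(y)$ turns (1.1) into the equivalent equation
$$\hat Ay-\hat B|y|=b,\qquad \hat A-\hat B=(A-B)\Gamma,\quad \hat A+\hat B=\tau(A+B)\Gamma^{-\intercal}.\tag{2.2}$$
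Transformations of this kind are studied in [4], and they correspond to the diagonal scalings of modulus-based methods [1]. We call (2.2) *normal* if $\hat A$ is nonsingular and
$$E:=\hat A^{-1}\hat B=\begin{pmatrix}0&0\\ g&G\end{pmatrix},\qquad g\in\mathbb R^{n-1},\quad G\in\mathbb R^{(n-1)\times(n-1)}.\tag{2.3}$$

Put $D=\operatorname{diag}(1,\tan\theta\,I)$, so that $D\mathscr K=\mathscr L_\theta$, cf. [20], and let
$$P=(A-B)D,\qquad Q=(A+B)D^{-1}.$$
The eigenvalue in the next lemma goes back to Yang and Yuan [15]. We include a short proof.

**Lemma 2.3.** *Let (1.1) be GUS. Then $P-\tau QJ$ is singular for some $\tau>0$. For any such $\tau$ there is a vector $w$ such that $w^\intercal(P-\tau QJ)=0$ and $\beta=Q^\intercal w$ satisfies $\beta\in\operatorname{int}\mathscr K$, $\beta^\intercal J\beta=1$. With*
$$L=\begin{pmatrix}\beta_1&\beta_2^\intercal\\ \beta_2&I+\beta_2\beta_2^\intercal/(1+\beta_1)\end{pmatrix},\qquad \Gamma=DL,$$
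*equation (2.2) is normal.*

*Proof.* By (2.2) with $\Gamma=D$ and $\tau=1$, and by Lemma 2.2, the map $F_0(y)=Py_+-Qy_-$ is a homeomorphism. It equals $Py$ on $\mathscr K$ and $Qy$ on $-\mathscr K$. A homeomorphism of $\mathbb R^n$ preserves orientation everywhere or reverses it everywhere, so $\det P\det Q>0$. Since $\det(-J)=-1$, the polynomial $\det(P-sQJ)$ has opposite signs at $s=0$ and for large $s$. It thus has a root $\tau>0$.

For $a\in\operatorname{bd}\mathscr K$ we have $Ja\in\mathscr K$ and $\langle a,Ja\rangle=0$. Hence
$$(a-\tau Ja)_+=a,\qquad F_0(a-\tau Ja)=(P-\tau QJ)a.\tag{2.4}$$
It follows that $P-\tau QJ$ is injective on $\operatorname{bd}\mathscr K$. Every $y$ with $|y_1|\le\|y_2\|$ is the difference of the two boundary points $y_+$ and $y_-$, so no nonzero vector of this kind lies in the kernel. The kernel is therefore a line through an interior point of $\mathscr K$, and the range is a hyperplane $w^\perp$.

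Every line parallel to the kernel meets $\operatorname{bd}\mathscr K$. Thus
$$w^\perp=\{F_0(a-\tau Ja):\ a\in\operatorname{bd}\mathscr K\}.$$
If $v\in\mathscr K\setminus\{0\}$, then $-v$ is not of the form $a-\tau Ja$, by (2.4). Consequently $F_0(-v)=-Qv\notin w^\perp$. So $\beta^\intercal v$ does not vanish on the connected set $\mathscr K\setminus\{0\}$. After rescaling $w$ we obtain $\beta\in\operatorname{int}\mathscr K$ and $\beta^\intercal J\beta=1$.

The matrix $L$ is symmetric with $LJL=J$ and $Le_1=\beta$, whence $L\mathscr K=\mathscr K$. Moreover,
$$w^\intercal(\hat A-\hat B)=w^\intercal PL=\tau\beta^\intercal JL=\tau e_1^\intercal,\qquad w^\intercal(\hat A+\hat B)=\tau\beta^\intercal L^{-1}=\tau e_1^\intercal.$$
Hence $w^\intercal\hat A=\tau e_1^\intercal$ and $w^\intercal\hat B=0$. If $\hat Ay=0$, then $y$ and $-y$ solve (2.2) with the same right-hand side, because $|-y|=|y|$. So $y=0$, the matrix $\hat A$ is nonsingular, and $e_1^\intercal E=\tau^{-1}w^\intercal\hat B=0$. ∎

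A normal equation determines the first coordinate of its solution, and the remaining equation involves only a ball. Indeed, write $y=(\sigma h,z)$ with $\sigma=\pm1$ and $h\ge0$. Let $p(z)$ be the projection of $z$ onto the ball $\{\|z\|\le h\}$, and let $q(z)=z-p(z)$. Then $|y|=(h+\|q(z)\|,\ \sigma p(z))$, and
$$y-E|y|=\big(\sigma h,\ f(z)-hg\big),\qquad f(z)=H_\sigma p(z)+q(z)-\|q(z)\|g,\qquad H_\sigma=I-\sigma G.\tag{2.5}$$

Given $z$ and $z'$, we write $\Delta p=p(z)-p(z')$, and similarly for other functions. If $h=0$, then $\Delta p=0$. If $h>0$, then
$$\langle\Delta p,\Delta q\rangle\ge\frac{\|q(z)\|+\|q(z')\|}{2h}\,\|\Delta p\|^2.\tag{2.6}$$
To see this, note that $q(z)\neq0$ implies $q(z)=\|q(z)\|p(z)/h$ and $\|p(z)\|=h\ge\|p(z')\|$. Hence $2h\langle q(z),\Delta p\rangle\ge\|q(z)\|\|\Delta p\|^2$. Adding the same inequality with $z$ and $z'$ interchanged gives (2.6).

**Definition 2.1.** Let $S=(G+G^\intercal)/2$ and $K=(G-G^\intercal)/2$. A triple $(Z,\mu_+,\mu_-)$ with $\mu_\pm>0$ is *admissible* in either of the following cases.

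* (I) $Z=I$ and $\kappa:=\max_{\sigma=\pm1}\big\|[\,I-\mu_\sigma H_\sigma,\ g\,]\big\|\le1$.
* (II) $g=0$, $\|S\|\le1$, $\mu_+=\mu_-=(1+\|K\|)^{-2}$ and $Z=I-\mu_+SK$.

For $\mu_\pm=1$ we have $\kappa=\|\hat A^{-1}\hat B\|$. The gain over the usual norm condition comes from the free choice of $\mu_\pm$. The following inequality is the key step.

**Lemma 2.4.** *Let $(Z,\mu_+,\mu_-)$ be admissible. Fix $\sigma,h,z,z'$, and put $\mu=\mu_\sigma$, $R=Z^{-1}\Delta f$ and $\zeta=\Delta p+\mu\Delta q$. Then*
$$\langle\zeta,R\rangle\ge\frac\mu2\|R\|^2+\langle\Delta p,\Delta q\rangle.\tag{2.7}$$
*In case (I) we also have*
$$\langle\zeta,R\rangle\ge\frac\mu2\|R\|^2+\frac{1-\kappa^2}{2\mu}\|\zeta\|^2.\tag{2.8}$$

*Proof.* In case (I),
$$\zeta-\mu R=(I-\mu H_\sigma)\Delta p+\mu\big(\|q(z)\|-\|q(z')\|\big)g.$$
Therefore
$$\|\zeta-\mu R\|^2\le\kappa^2\big(\|\Delta p\|^2+\mu^2\|\Delta q\|^2\big)=\kappa^2\big(\|\zeta\|^2-2\mu\langle\Delta p,\Delta q\rangle\big).$$
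Expand the left-hand side. Replacing $\kappa$ by $1$ gives (2.7), and using $\langle\Delta p,\Delta q\rangle\ge0$ gives (2.8).

In case (II), $Z$ is nonsingular because $\mu\|SK\|\le1/4$. Put $Y=I-\sigma S$. Since $0\preceq Y\preceq2I$, we have $Y\succeq Y^2/2$. Also,
$$H_\sigma=(I-\sigma K)Y-KS,\qquad Z^\intercal=I+\mu KS,\qquad \Delta q=ZR-H_\sigma\Delta p.$$
These identities give $\zeta=Z^\intercal\Delta p+\mu ZR-\mu(I-\sigma K)Y\Delta p$. The inner products of the three terms with $R$ satisfy
$$\begin{aligned}
\langle Z^\intercal\Delta p,R\rangle=\langle\Delta p,\Delta f\rangle&\ge\langle\Delta p,\Delta q\rangle+\tfrac12\|Y\Delta p\|^2,\\
\mu\langle ZR,R\rangle&\ge\mu(1-\mu\|K\|)\|R\|^2,\\
-\mu\langle(I-\sigma K)Y\Delta p,R\rangle&\ge-\tfrac12\|Y\Delta p\|^2-\tfrac12\mu^2(1+\|K\|^2)\|R\|^2.
\end{aligned}$$
In their sum the coefficient of $\|R\|^2$ is $\mu-\mu^2(1+\|K\|)^2/2=\mu/2$. ∎

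The next lemma produces admissible triples. It is a special case of the nonstrict form of Petersen's lemma [11], and we prove it by the optimality argument for trust region subproblems [10].

**Lemma 2.5.** *Let $H$ be nonsingular, $g\ne0$, and $\varepsilon:=\min_{\|u\|=1}2u^\intercal H^{-1}(u-g)\ge0$. Then for some $\mu>0$,*
$$(I-\mu H)(I-\mu H)^\intercal+gg^\intercal\preceq I-\mu\varepsilon HH^\intercal.$$

*Proof.* Put $X=H^{-1}+H^{-\intercal}-\varepsilon I$ and $d=H^{-1}g\neq0$. The function $u^\intercal Xu-2d^\intercal u$ has minimum $0$ on the unit sphere, say at $u_0$. There is a Lagrange multiplier $\mu$ with $(X-\mu I)u_0=d$, and the value of the minimum gives $\mu=d^\intercal u_0$. For every unit vector $u$,
$$0\le u^\intercal Xu-2d^\intercal u=(u-u_0)^\intercal(X-\mu I)(u-u_0).$$
Each vector not orthogonal to $u_0$ is a multiple of some $u-u_0$, so $X-\mu I\succeq0$. As $d\ne0$, this yields $\mu=u_0^\intercal(X-\mu I)u_0>0$.

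The Cauchy–Schwarz inequality for the form $X-\mu I$ now gives $dd^\intercal\preceq\mu(X-\mu I)$. Multiplication by $H$ on the left and $H^\intercal$ on the right finishes the proof. ∎

We close the section by describing the GUS property in these terms. For a characterization in terms of the complementarity problem, see [15].

**Theorem 2.1.** *A normal equation is GUS if and only if $\|g\|<1$, both matrices $H_\sigma$ are nonsingular, and*
$$u^\intercal H_\sigma^{-1}(u-g)\ge0\qquad\text{for all }\|u\|=1,\ \sigma=\pm1.\tag{2.9}$$
*In this case an admissible triple exists. If the equation is Lipschitz GUS, there is one of type (I) with $\kappa<1$.*

*Proof.* By (2.5) and Lemma 2.2, the equation is GUS if and only if $f$ is injective for all $\sigma$ and $h$.

Suppose that this holds. For $h=0$ we have $f(tg)=(t-|t|\|g\|)g$, which forces $\|g\|<1$. Now let $h=1$. On the unit ball $f(z)=H_\sigma z$, so $H_\sigma$ is nonsingular. For a unit vector $u$ and $s>0$,
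$$f((1+s)u)=H_\sigma(u+sd),\qquad d=H_\sigma^{-1}(u-g).$$
If $u^\intercal d<0$, then $u+sd$ lies in the unit ball for small $s$, contradicting injectivity. This proves (2.9).

If $u^\intercal d=0$, then $z'=p(u+sd)=u+sd+O(s^2)$. The points $z'$ and $(1+s)u$ are at distance at least $s$, whereas their images are at distance $O(s^2)$. Hence (2.9) is strict for a Lipschitz GUS equation.

Conversely, assume the stated conditions. If $g\ne0$, Lemma 2.5 gives a triple of type (I), with $\kappa<1$ when (2.9) is strict. If $g=0$, then (2.9) says that $I\mp S\succeq0$, so (II) applies. If $g=0$ and (2.9) is strict, then $I\mp S$ are positive definite, and (I) holds with $\kappa<1$ for small $\mu_\pm$.

It remains to prove injectivity. Let $\Delta f=0$. By (2.7), $\langle\Delta p,\Delta q\rangle\le0$. By (2.6), either $\Delta p=0$ or $q(z)=q(z')=0$. In the first case $\|\Delta q\|\le\|g\|\|\Delta q\|$, and in the second $H_\sigma\Delta p=0$. In both cases $z=z'$. ∎

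## 3. RTNMS Iteration Method

We first recall the method of [16], for any $r$, in residual form.

**Algorithm 3.1** (RTNMS iteration method).

1. Choose splittings $A=M_1-N_1=M_2-N_2$, parameters $\varphi_1,\varphi_2\ge0$ and a matrix $\Omega$ such that both $W_i=\varphi_iM_i+\Omega$ are nonsingular.
2. Starting from any $x^{(0)}$, compute for $k=0,1,\dots$
$$\begin{aligned}x^{(k+1/2)}&=x^{(k)}-W_1^{-1}\big(F(x^{(k)})-b\big),\\ x^{(k+1)}&=x^{(k+1/2)}-W_2^{-1}\big(F(x^{(k+1/2)})-b\big).\end{aligned}$$

We denote the map $x^{(k)}\mapsto x^{(k+1)}$ by $T_b$. For a GUS equation on one cone, Section 2 suggests the following preconditioned version.

**Algorithm 3.2** (Preconditioned RTNMS iteration method, $r=1$, $n\ge2$).

1. Compute $\tau$ and $\Gamma$ as in Lemma 2.3, and form the normal equation (2.2).
2. Choose an admissible triple $(Z,\mu_+,\mu_-)$ and parameters
$$\varphi_1,\varphi_2>\max\{1,\ 1/\mu_+,\ 1/\mu_-\}.\tag{3.1}$$
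3. Given $x^{(0)}$, apply Algorithm 3.1 to (2.2) with
$$M_1=M_2=\hat A\operatorname{diag}(1,Z),\qquad\Omega=0,\qquad y^{(0)}=\Psi^{-1}(x^{(0)}).$$
4. Return $x^{(k)}=\Psi(y^{(k)})$.

**Remark 3.1.** Steps 1 and 2 do not involve $b$. They require one eigenpair of a matrix pencil and at most two convex problems in one real variable. One matrix factorization then serves all half-steps and all right-hand sides.

**Remark 3.2.** In case (I) the splitting is simply $M_1=M_2=\hat A$. For $\varphi_1=\varphi_2$, each half-step is then the relaxed modified Newton-type step of [14] and [16, Remark 3.3] with $\Omega=0$. Case (II) is needed only if $g=0$ and the equation is not Lipschitz GUS.

## 4. Convergence Analysis

We begin with Algorithm 3.1, for any $r$ and any splittings. For a norm $\|\cdot\|_\star$ on $\mathbb R^n$ and its induced matrix norm, define
$$\delta_\star=\max_{V_1,V_2\in\mathscr R}\Big\|\big(I-W_2^{-1}(A-BV_2)\big)\big(I-W_1^{-1}(A-BV_1)\big)\Big\|_\star.\tag{4.1}$$

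**Theorem 4.1.** *The supremum over $b\in\mathbb R^n$ of the Lipschitz constants of $T_b$ in $\|\cdot\|_\star$ equals $\delta_\star$. If $\delta_\star<1$, then (1.1) has a unique solution $x^*$ for every $b$, and for every $x^{(0)}$ the iterates of Algorithm 3.1 satisfy*
$$\|x^{(k)}-x^*\|_\star\le\delta_\star^k\,\|x^{(0)}-x^*\|_\star.$$

*Proof.* By Lemma 2.1, $T_b(x)-T_b(x')$ is obtained by applying to $x-x'$ the product in (4.1) with some $V_1,V_2\in\operatorname{conv}\mathscr R$. The norm of this product is convex in each $V_i$ separately, so it is at most $\delta_\star$.

For the reverse inequality, let $|\cdot|$ have Jacobians $V_1$ at $x$ and $V_2$ at $x'$. With $b=F(x)+W_1(x'-x)$, the first half-step sends $x$ to $x'$. The Jacobian of $T_b$ at $x$ is then the product in (4.1). By Lemma 2.1, such pairs $(V_1,V_2)$ approximate every pair in $\mathscr R\times\mathscr R$. This proves the first assertion.

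Every solution of (1.1) is a fixed point of $T_b$. If $\delta_\star<1$, then $F$ is therefore injective, and it is bijective by Lemma 2.2. The error estimate follows from $T_b(x^*)=x^*$. ∎

**Corollary 4.1.** *Equation (1.1) is GUS and Algorithm 3.1 converges globally and linearly under either of the following conditions.*

1. *$\delta<1$.*
2. *$U_2U_1$ has spectral radius less than one. Here $U_i\in\mathbb R^{r\times r}$ has the entries $\|(I-W_i^{-1}A)_{jl}\|+\|(W_i^{-1}B)_{jl}\|$, with blocks taken according to $n_1,\dots,n_r$.*

*Proof.* The matrices in $\mathscr R$ are orthogonal and block diagonal. Thus $\delta_\star\le\delta$ for the Euclidean norm. Under the second condition, choose a positive vector $d$ with $U_2U_1d<d$. Then $\delta_\star<1$ for the norm $\max_j\|x^j\|/d_j$, where $x^j$ is the $j$-th block of $x$. ∎

The first item contains [16, Theorem 4.1] and makes no assumption on $W_1+W_2-A$. The second contains the entrywise spectral radius condition of [12] for the Picard iteration.

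**Remark 4.1.** If $\delta<1$, one of its two factors is less than one. For that index $i$, a Neumann series shows that $A$ is nonsingular and
$$\|A^{-1}B\|\le\frac{\|W_i^{-1}B\|}{1-\|I-W_i^{-1}A\|}<1.$$
Equivalently, $AA^\intercal-BB^\intercal$ is positive definite. This matrix is the symmetric part of $(A-B)(A+B)^\intercal$, so (2.2) gives
$$\hat A\hat A^\intercal-\hat B\hat B^\intercal=\tau(AA^\intercal-BB^\intercal).$$
Hence neither a choice of splittings nor the substitution (2.1) extends the theorem of [16] beyond the class $\|A^{-1}B\|<1$.

We now prove the main result. In place of a norm, the proof uses a Bregman distance [2] that depends on the right-hand side.

**Theorem 4.2.** *Let $r=1$, $n\ge2$ and $\theta\in(0,\pi/2)$, and suppose that (1.1) is GUS. Then Algorithm 3.2 is well defined, and the following statements hold.*

* *(a) For every $b$ and every $x^{(0)}$, the sequence $x^{(k)}$ converges to the solution $x^*$ of (1.1).*
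* *(b) The convergence is R-linear whenever $x^*$ is not a nonzero boundary point of $\mathscr L_\theta$ or of $-\mathscr L_\theta^*$.*
* *(c) If (1.1) is Lipschitz GUS, a triple of type (I) with $\kappa<1$ can be chosen. For any such triple,*
$$\|x^{(k)}-x^*\|\le C\chi^k\|x^{(0)}-x^*\|,\qquad\chi=1-\frac{1-\kappa^2}{\max\{\varphi_1,\varphi_2\}\max\{1,\mu_+,\mu_-\}},\tag{4.2}$$
*where $C$ is independent of $k$, $b$ and $x^{(0)}$.*

*Proof.* The algorithm is well defined by Lemma 2.3 and Theorem 2.1. Since $\Psi$ is bi-Lipschitz, it suffices to work with $y$.

Write $y^*=\Psi^{-1}(x^*)=(\sigma h,z^*)$. Use these $\sigma$ and $h$ in (2.5), and put $\mu=\mu_\sigma$. Denote the successive half-iterates by $y^{(j/2)}=(t_j,z_j)$, $j\ge0$. Let $\alpha_j=1/\varphi_1$ for even $j$ and $\alpha_j=1/\varphi_2$ for odd $j$. A half-step is the map
$$y\mapsto y-\alpha_j\operatorname{diag}(1,Z^{-1})\big(y-E|y|-\hat A^{-1}b\big).$$
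Its first coordinate gives $t_{j+1}-\sigma h=(1-\alpha_j)(t_j-\sigma h)$. Hence
$$|t_j-\sigma h|\le\lambda^j|t_0-\sigma h|,\qquad\lambda=1-1/\max\{\varphi_1,\varphi_2\}\in(0,1).\tag{4.3}$$
In the remaining coordinates, replace $|(t_j,z_j)|$ by $|(\sigma h,z_j)|$. By (2.5) and the nonexpansiveness of $|\cdot|$,
$$z_{j+1}=z_j-\alpha_jR_j+s_j,\qquad R_j=Z^{-1}\big(f(z_j)-f(z^*)\big),\qquad\|s_j\|\le\|Z^{-1}\|\|E\|\,|t_j-\sigma h|.\tag{4.4}$$

Define
$$\phi(z)=\tfrac12\|z\|^2+\tfrac12(\mu-1)\|q(z)\|^2,\qquad\mathcal V(z)=\phi(z)-\phi(z^*)-\langle\nabla\phi(z^*),z-z^*\rangle.$$
Since $\|q(z)\|$ is the distance from $z$ to the ball, $\nabla\phi=p+\mu q$. The maps $p$ and $q$ are monotone and their sum is the identity. Thus $\mathcal V$ is strongly convex with modulus $m=\min\{1,\mu\}$, and its gradient has Lipschitz constant $\ell=\max\{1,\mu\}$. As $\mathcal V$ has minimum $0$ at $z^*$,
$$\tfrac m2\|z-z^*\|^2\le\mathcal V(z)\le\tfrac\ell2\|z-z^*\|^2,\qquad2m\mathcal V\le\|\nabla\mathcal V\|^2\le2\ell\mathcal V.\tag{4.5}$$
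In particular, $\sqrt{\mathcal V}$ has Lipschitz constant $\sqrt{\ell/2}$.

The gradient $\nabla\mathcal V(z_j)$ is the vector $\zeta$ of Lemma 2.4 for the pair $(z_j,z^*)$. The descent inequality for smooth functions reads
$$\mathcal V(z_j-\alpha_jR_j)\le\mathcal V(z_j)-\alpha_j\langle\nabla\mathcal V(z_j),R_j\rangle+\tfrac12\ell\alpha_j^2\|R_j\|^2.\tag{4.6}$$
By (3.1), $\ell\alpha_j<\mu$. Hence (2.7) bounds the right-hand side by $\mathcal V(z_j)-c\|R_j\|^2$, where $c=\min_j\alpha_j(\mu-\ell\alpha_j)/2>0$. With $\nu_j=\sqrt{\mathcal V(z_j)}$, relations (4.3) and (4.4) now give
$$\nu_{j+1}\le\sqrt{\nu_j^2-c\|R_j\|^2}+C\lambda^j|t_0-\sigma h|.\tag{4.7}$$

*Proof of (a).* The last term in (4.7) is summable, so $\nu_j$ converges. The square root in (4.7) then has the same limit, whence $R_j\to0$. By (4.5) the sequence $z_j$ is bounded, and each of its cluster points satisfies $f(z)=f(z^*)$. Since $f$ is injective, $z_j\to z^*$. Together with (4.3), this proves (a).

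*Proof of (b).* The assumption means that $h=0$ or $\|z^*\|\ne h$. We claim that
$$\|z-z^*\|\le C\|R\|\quad\text{for }z\text{ near }z^*,\qquad R=Z^{-1}\big(f(z)-f(z^*)\big).\tag{4.8}$$
If $\|z^*\|<h$, then $f(z)=H_\sigma z$ near $z^*$, and (4.8) follows. Otherwise
$$\|\Delta p\|^2\le C\|z-z^*\|\|R\|.$$
This is trivial for $h=0$, and for $\|z^*\|>h>0$ it follows from (2.6) and (2.7). Also, by (2.5),
$$(1-\|g\|)\|\Delta q\|\le\|ZR\|+\|H_\sigma\|\|\Delta p\|.$$
Since $z-z^*=\Delta p+\Delta q$ and $\|g\|<1$, we get $\|z-z^*\|^2\le C(\|R\|^2+\|z-z^*\|\|R\|)$, which implies (4.8).

By (a), (4.5), (4.7) and (4.8), there is $\vartheta\in(0,1)$ such that $\nu_{j+1}\le\vartheta\nu_j+C\lambda^j$ for large $j$. This gives R-linear convergence.

*Proof of (c).* The triple exists by Theorem 2.1. Inserting (2.8) into (4.6), and using (4.5) and $m/\mu=1/\ell$, we obtain
$$\mathcal V(z_j-\alpha_jR_j)\le\Big(1-\frac{\alpha_j(1-\kappa^2)}{\ell}\Big)\mathcal V(z_j)\le\chi\,\mathcal V(z_j).$$
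Hence $\nu_{j+1}\le\sqrt\chi\,\nu_j+C\lambda^j|t_0-\sigma h|$, with $C$ independent of $b$. Since $\lambda\le\chi<\sqrt\chi$, summation gives $\nu_j\le C\chi^{j/2}\|y^{(0)}-y^*\|$. Taking $j=2k$ and using (4.3) and (4.5) proves (4.2). ∎

**Remark 4.2.** The hypothesis in (c) is necessary. Suppose that an estimate of the form (4.2) holds with some $\chi<1$. Then a fixed number $k$ of steps halves the error in $y$, so
$$\|y^{(0)}-y^*\|\le2\|y^{(k)}-y^{(0)}\|\le C\big\|\hat Ay^{(0)}-\hat B|y^{(0)}|-b\big\|.$$
The last inequality holds because a half-step moves the iterate by at most a constant times the residual and enlarges the residual by at most a constant factor. Since $y^{(0)}$ and $b$ are arbitrary, the equation is Lipschitz GUS.

The uniformity in (c) also gives a result for several cones. For $r=1$, it shows that the method tolerates small errors in the matrices.

**Corollary 4.2.** *Let $r\ge1$ and $n_j\ge2$ for all $j$. Let $A^0,B^0$ be block diagonal, and let each pair of diagonal blocks define a Lipschitz GUS equation. Apply steps 1 and 2 of Algorithm 3.2 to each block, with triples of type (I), $\kappa<1$, and common parameters $\varphi_1,\varphi_2$. Then there is $\varepsilon>0$ with the following property. If $\|A-A^0\|+\|B-B^0\|<\varepsilon$, then (1.1) is GUS, and Algorithm 3.1 with $M_1=M_2=\hat A^0$ and $\Omega=0$ converges globally and linearly for the blockwise transformed equation.*

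*Proof.* Fix any $y^*$ and put $b=\hat Ay^*-\hat B|y^*|$. The half-steps act on the error by
$$e\mapsto e-W_i^{-1}\big(\hat Ae-\hat B(|y^*+e|-|y^*|)\big).$$
For $\varepsilon\le1$, these maps vanish at $0$ and have Lipschitz constants bounded independently of $y^*$. They differ from the corresponding maps for $(A^0,B^0)$ by at most $C\varepsilon\|e\|$.

By Theorem 4.2(c), there is $k$, independent of $y^*$, such that $k$ unperturbed steps multiply $\|e\|$ by at most $1/4$. For small $\varepsilon$, the $k$ perturbed steps multiply it by at most $1/2$. Thus every sequence of iterates converges linearly to $y^*$, and there is no second solution. As $y^*$ was arbitrary, $F$ is injective, and Lemma 2.2 completes the proof. ∎

## 5. Examples

All quantities below are evaluated in closed form.

**Example 5.1.** Let $A=\operatorname{diag}(1,\,0.3I)$, $B=\operatorname{diag}(0.7,\,0)$ and $W_1=W_2=I$, with any product of circular cones and $n\ge2$. Then $\delta=1.96$, so (1.2) fails. For $V\in\mathscr R$, the vectors $(I-A)x$ and $BVx$ are orthogonal and have norm at most $0.7\|x\|$. Hence $\delta_\star\le0.98$ for the Euclidean norm, and Theorem 4.1 applies.

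**Example 5.2.** Let $r=1$, $n=3$, $\theta=\pi/4$, $\omega\ge1$, and
$$A=I,\qquad B=\begin{pmatrix}0&0&0\\ \gamma&0&\omega\\ 0&-\omega&0\end{pmatrix}.$$
This equation is already normal. We have $H_\sigma+H_\sigma^\intercal=2I$ and $H_\sigma H_\sigma^\intercal=(1+\omega^2)I$. By Theorem 2.1, it is GUS if and only if $\gamma^2(1+\omega^2)\le1$. For $\mu_\pm=\mu$,
$$\kappa^2=1-2\mu+(1+\omega^2)\mu^2+\gamma^2,$$
so $\mu=1/(1+\omega^2)$ is admissible throughout this range. On the other hand, $\|A^{-1}B\|=\sqrt{\gamma^2+\omega^2}$ is at least one and can be arbitrarily large. No splitting satisfies (1.2).

Now let $\gamma=0$. With the componentwise absolute value, the same matrices give equal values of $Ax-B|x|$ at the two points $(1\pm\omega)(0,1,-1)^\intercal$. Therefore no argument based only on the nonexpansiveness of $|\cdot|$ can cover this example.

The example also shows that the threshold (3.1) cannot be lowered in general. For $\gamma=0$ the value $\mu=2/(1+\omega^2)$ is admissible, so the method converges for all $\varphi_1,\varphi_2>(1+\omega^2)/2$. Take instead $\varphi_1=\varphi_2=(1+\omega^2)/2$, $b=e_1$ and $x^{(0)}=(1,z_0)$ with $0<\|z_0\|<1$. Each half-step multiplies $z_j$ by the orthogonal matrix $I-\mu H_+$, and the iterates do not approach the solution $e_1$.

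**Example 5.3.** Let $r=1$, $n=3$, $\theta\ne\pi/4$ and $t=\tan\theta$. Let $O_\psi$ be the plane rotation through the angle $\psi$, and let
$$A-B=\operatorname{diag}(1,O_\psi),\qquad A+B=I.$$
The choice $\Gamma=D$, $\tau=1$ gives a normal equation with
$$g=0,\qquad G=(I+t^2O_\psi)^{-1}(I-t^2O_\psi),\qquad S=\frac{1-t^4}{1+2t^2\cos\psi+t^4}\,I.$$
By Theorem 2.1, the equation is GUS exactly when
$$\cos\psi\ge-\min\{\tan^2\theta,\ \cot^2\theta\},$$
and Algorithm 3.2 converges on this entire range. Since $AA^\intercal-BB^\intercal=\operatorname{diag}(1,\cos\psi\,I)$, condition (1.2) requires $\cos\psi>0$.

At the endpoint $\theta=\pi/6$, $\cos\psi=-1/3$, we have $S=I$ and $H_+=-K\neq0$. Then $\|I-\mu H_+\|>1$ for every $\mu>0$, so only the triple of type (II) is available.

## 6. Conclusions

For arbitrary products of circular cones and arbitrary splittings, we have determined the worst-case Lipschitz constant of the RTNMS iteration in any norm. A value below one suffices for both unique solvability and convergence. For one circular cone, unique solvability for every right-hand side is already enough, provided that the equation is first put into normal form and the splitting and parameters are chosen as in Algorithm 3.2.

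Two questions are not settled here. We do not know whether the change of variables can always be avoided by a different choice of splittings. For several cones, Theorem 4.1 and Corollary 4.2 give sufficient conditions only, and we make no claim about the full GUS class.

## References

[1] Z.Z. Bai, *Modulus-based matrix splitting iteration methods for linear complementarity problems*, Numer. Linear Algebra Appl. **17**, 917–933 (2010).

[2] L.M. Bregman, *The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming*, USSR Comput. Math. Math. Phys. **7**, 200–217 (1967).

[3] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley (1983).

[4] M.S. Gowda and R. Sznajder, *Automorphism invariance of P- and GUS-properties of linear transformations on Euclidean Jordan algebras*, Math. Oper. Res. **31**, 109–123 (2006).

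[5] S. Hayashi, T. Yamaguchi, N. Yamashita and M. Fukushima, *A matrix-splitting method for symmetric affine second-order cone complementarity problems*, J. Comput. Appl. Math. **175**, 335–353 (2005).

[6] Y.F. Ke, C.F. Ma and H. Zhang, *The relaxation modulus-based matrix splitting iteration methods for circular cone nonlinear complementarity problems*, Comput. Appl. Math. **37**, 6795–6820 (2018).

[7] X. Li and C. Chen, *A generalization of the Newton-based matrix splitting iteration method for generalized absolute value equations*, arXiv:2309.09520 (2023).

[8] X. Li, C. Chen and D. Han, *A generalization of the relaxation-based matrix splitting iterative method for solving the system of generalized absolute value equations*, arXiv:2312.10891 (2023).

[9] X.H. Miao, J.T. Yang and S.L. Hu, *A generalized Newton method for absolute value equations associated with circular cones*, Appl. Math. Comput. **269**, 155–168 (2015).

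[10] J.J. Moré and D.C. Sorensen, *Computing a trust region step*, SIAM J. Sci. Stat. Comput. **4**, 553–572 (1983).

[11] I.R. Petersen, *A stabilization algorithm for a class of uncertain linear systems*, Systems Control Lett. **8**, 351–357 (1987).

[12] J. Rohn, V. Hooshyarbakhsh and R. Farhadsefat, *An iterative method for solving absolute value equations and sufficient conditions for unique solvability*, Optim. Lett. **8**, 35–44 (2014).

[13] A.K.S. Sengar, B. Kumar and Deepmala, *A relaxed maximum-based normal S-iteration method for generalized absolute value equations*, arXiv:2610.06154 (2026).

[14] X.H. Shao and W.C. Zhao, *Relaxed modified Newton-based iteration method for generalized absolute value equations*, AIMS Math. **8**, 4714–4725 (2023).

[15] W.H. Yang and X.M. Yuan, *The GUS-property of second-order cone linear complementarity problems*, Math. Program. **141**, 295–317 (2013).

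[16] D. Yu, Y. Gao, C. Chen and D. Han, *A relaxation two-step Newton-based matrix splitting iteration method for generalized absolute value equations associated with circular cones*, East Asian J. Appl. Math. **15**, 138–162 (2025).

[17] L.H. Zhang and W.H. Yang, *An efficient algorithm for second-order cone linear complementarity problems*, Math. Comp. **83**, 1701–1726 (2014).

[18] W.C. Zhao and X.H. Shao, *New matrix splitting iteration method for generalized absolute value equations*, AIMS Math. **8**, 10558–10578 (2023).

[19] H.Y. Zhou, S.L. Wu and C.X. Li, *Newton-based matrix splitting method for generalized absolute value equation*, J. Comput. Appl. Math. **394**, 113578 (2021).

[20] J.C. Zhou and J.S. Chen, *Properties of circular cone and spectral factorization associated with circular cone*, J. Nonlinear Convex Anal. **14**, 807–816 (2013).
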